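\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Vol}{{\sf Vol}}
\newcommand{\Wid}{{\sf Wid}}
\newcommand{\wid}{{\sf width}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{The Total Width of Contextual Search:\\ Tight Bounds against Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In contextual search, a learner guesses the inner products of a hidden vector $v\in\R^d$ with a sequence of contexts, and is told only whether each guess was too high. Paes Leme and Schneider control the regret through a larger quantity, the \emph{total width}: the sum over all rounds of the length of the interval of values consistent with past feedback. We determine the optimal expected total width of a randomized learner against an oblivious adversary, when $v$ lies in the unit $\ell_p$ ball and the contexts lie in the dual ball. For fixed $p$ it is $\Theta(d\sqrt{\log d})$ if $p<2$, $\Theta(d)$ if $p=2$, and $\Theta(d\log d)$ if $p>2$. For $v\in[0,1]^d$ and unit contexts it is $\Theta(d^{3/2})$.

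The lower bounds hold even if the contexts are announced in advance, and they limit every analysis that charges the width to a potential function. The upper bounds, for which we make no claim about running time, rest on the fact that the support function is a valuation. We also show that obliviousness cannot be dropped in general: for $p=1$, an adaptive adversary forces total width $\Omega(d\log d/\log\log d)$.
\end{abstract}

\section{Introduction}

Binary search for a number in $[0,1]$ has two good properties. The errors of its guesses have a bounded sum. In addition, the learner always holds an interval that provably contains the number, and the lengths of these intervals also have a bounded sum. In one dimension there is little reason to tell the two properties apart.

In higher dimensions they separate. In \emph{contextual search} there is a hidden vector $v\in\R^d$. In round $t$ the learner sees a context $u_t$, guesses the value $\ip{u_t}{v}$, and learns whether the guess was too high. The vectors consistent with the feedback form the \emph{knowledge set} $S_t$. The values that remain possible in round $t$ form an interval, whose length is the width of $S_t$ in direction $u_t$. We call the sum of these lengths the \emph{total width}. It is the cost to a learner that must report a guaranteed range for every value. It also bounds the regret (the sum of the absolute errors) of any learner that guesses inside the range.

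This is the quantity that Paes Leme and Schneider \cite{PS} bound. For $v\in[0,1]^d$ and unit contexts, they build from intrinsic volumes a potential of size $O(d^4)$ that drops by a constant multiple of the width in each round. Liu, Paes Leme and Schneider \cite{LPS} obtain $O(d\log d)$, again by bounding widths, both for the Euclidean ball and for the cube with $\ell_1$-bounded contexts. Orthogonal contexts give a lower bound of $\Omega(d)$ in these two settings. The optimal \emph{regret} on the ball was recently shown to be $\Theta(\sqrt d)$ \cite{CFGLPR,Sak}, by arguments that do not bound the width. How far can the bounds on the width be improved?

Let $W_p(d)$ be the optimal expected total width when $\norm{v}_p\le1$ and $\norm{u_t}_q\le1$, where $1/p+1/q=1$. Here the learner may randomize, the horizon is unbounded, and the adversary is \emph{oblivious}, meaning that it fixes $v$ and the contexts before the game. We prove the following.

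\begin{enumerate}
\item With absolute implied constants (Theorems \ref{thm:large} and \ref{thm:small}, Corollary \ref{cor:upper}),
\[
W_p(d)=\begin{cases}
\Theta\Big(d+d\sqrt{(\tfrac1p-\tfrac12)\log d}\Big) & \text{for } 1\le p\le2,\\[2mm]
\Theta\big(d+d\,(\tfrac12-\tfrac1p)\log d\big) & \text{for } 2\le p\le\infty.
\end{cases}
\]
So the width bound of \cite{LPS} is optimal for the cube with $\ell_1$-bounded contexts. For the ball, its logarithm can be removed against an oblivious adversary.

\item In the setting of \cite{PS}, the optimal expected total width against an oblivious adversary is $\Theta(d^{3/2})$ (Lemma \ref{lem:simple}, Corollary \ref{cor:upper}). In this case the lower bound is elementary and the work is in matching it.

\item For $p=1$, an adversary that adapts to past guesses forces total width $\Omega(d\log d/\log\log d)$ (Theorem \ref{thm:adaptive}). In particular, no deterministic learner attains the rate $d\sqrt{\log d}$.
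\end{enumerate}

If the exact value were revealed after each round, the total width would be at most $2d$ for every $p$, because each round of positive width would lower the dimension of the knowledge set. The first result therefore measures the price of one-bit feedback. Among fixed exponents, this price is a constant factor only for $p=2$.

\paragraph{Techniques}
In $Ld$ rounds the learner receives only $L$ bits per coordinate. We arrange that most of its guesses miss the value by a margin proportional to $2^{-O(L)}$. A long segment through $v$ survives such a round if it is almost orthogonal to the context. The learner can still be very accurate in a few rounds, and we use a compressed sensing matrix to make the segment exactly orthogonal to those contexts. This reduces the lower bound to constructing nearly triangular matrices of low rank. For $p>2$, nearly disjoint sets are enough. For $p<2$ the entries above the diagonal must be far smaller than $1/\sqrt d$. We achieve this with a sequence of incoherent bases whose supports grow by a factor $2^{\Theta(L)}$ at each step, and there is room for $L\approx\sqrt{\log d}$ steps.

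For the upper bound, the difficulty is that a guess constrains $v$ from one side only. We remove it with the valuation property, which \cite{PS} apply to intrinsic volumes and we apply to the support function. In any fixed direction, keeping a random side of a slab has the same effect, in distribution, as keeping both sides with probability $1/2$ and neither side otherwise. Two-sided constraints can then be handled with determinants.

\paragraph{Other Related Work}
Cohen, Lobel and Paes Leme \cite{CLP} use nearly disjoint sets to show that guessing the midpoint has exponential regret. Our instance for $p>2$ starts from a similar family and applies to all learners. Lobel, Paes Leme and Vladu \cite{LPV} bound the number of rounds of width above $\eps$ by $O(d\log(d/\eps))$. The closest work is \cite{LPS}, whose deterministic algorithm has $O(d(i+\log d))$ rounds of width about $2^{-i}$. That analysis tolerates a polynomial change in the radius of the initial set. It therefore gives total width $O(d\log d)$ for every $p$, and $O(d^{3/2}\log d)$ in the setting of \cite{PS}. To our knowledge these were the best upper bounds, and no superlinear lower bound on $W_p(d)$ was known.

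After rescaling, \cite{CFGLPR,Sak} give regret $O(d^{1/2+|1/p-1/2|})$ in the $\ell_p$ setting and $O(d)$ in the setting of \cite{PS}. In each of these settings, then, bounding the regret by the width loses an unbounded factor. We credit the other tools that we borrow where we use them.

\paragraph{Paper organization}
Section \ref{sec:prelim} defines the problem and Section \ref{sec:simple} gives the elementary lower bounds. Section \ref{sec:lower} proves the superlinear lower bounds. Section \ref{sec:val} contains the valuation identity, which Section \ref{sec:upper} turns into matching upper bounds. Section \ref{sec:adaptive} treats adaptive adversaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual search and total width}

The game is specified by a convex body $K\subset\R^d$ and a set $U\subset\R^d$ of contexts. The hidden vector $v$ lies in $S_1=K$. In round $t\le T$ the learner sees $u_t\in U$, makes a guess $g_t\in\R$, and learns whether $g_t\le\theta_t$, where $\theta_t=\ip{u_t}{v}$. If so, $S_{t+1}=S_t\cap\{x:\ip{u_t}{x}\ge g_t\}$. Otherwise $S_{t+1}=S_t\cap\{x:\ip{u_t}{x}\le g_t\}$. We may assume $u_t\ne0$.

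Write $h(S;u)=\max_{x\in S}\ip{u}{x}$ for the support function and $\wid(S;u)=h(S;u)+h(S;-u)$. We set
\[
w_t=\wid(S_t;u_t),\qquad \Wid=\sum_{t=1}^T w_t,\qquad
W(K,U)=\inf_{\text{learner}}\ \sup_{T,\,v,\,u_1,\dots,u_T}\E[\Wid].
\]
The infimum is over randomized learners. If some learner admits on every instance a nonnegative potential that starts at $\Phi$ and drops by at least $w_t$ in round $t$, then $\Phi\ge W(K,U)$.

To show that a point $x\in K$ is still in the knowledge set we use the following criterion:
\begin{equation}\label{eq:survive}
|\ip{u_s}{x-v}|\le|g_s-\theta_s|\ \text{ for all } s<t\quad\Longrightarrow\quad x\in S_t.
\end{equation}

\subsection{Notation}

Let $B_p^d$ be the unit $\ell_p$ ball of $\R^d$ and let $B=B_2^d$. Throughout, $q$ is the exponent dual to $p$ and
\[
\gamma=\left|\tfrac1p-\tfrac12\right|=\left|\tfrac1q-\tfrac12\right|.
\]
We put $W_p(d)=W(B_p^d,B_q^d)$. We write $W_{\rm cube}(d)$ for the setting of \cite{PS}, in which $K=[0,1]^d$ and $U$ is the Euclidean unit sphere. For $m$ a power of two, $H_m$ is the Sylvester--Hadamard matrix. Its rows are orthogonal $\pm1$ vectors, and the first row is constant.

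\section{Orthogonal contexts and simple lower bounds}\label{sec:simple}

Feedback in one direction cannot remove a segment through $v$ in an orthogonal direction. This gives our baseline.

\begin{lemma}\label{lem:simple}
$W_p(d)\ge2d$ for all $p$, and $W_{\rm cube}(d)\ge(d/2)^{3/2}$.
\end{lemma}

\begin{proof}
For the first claim take $v=0$ and $u_t=e_t$ for $t\le d$. By \eqref{eq:survive}, $\pm e_t\in S_t$.

For the second, let $m>d/2$ be the largest power of two that is at most $d$. Let $\chi_1,\dots,\chi_m$ be the rows of $H_m$, padded with zeros. Take $v$ to be the center of the cube and $u_t=\chi_t/\sqrt m$. Then $v\pm\chi_t/2\in S_t$, so $w_t\ge\sqrt m$ for all $t\le m$.
\end{proof}

\section{Superlinear lower bounds}\label{sec:lower}

To continue past $d$ rounds we must settle for approximate orthogonality.

\begin{definition}
A \emph{triangular system} in $\R^m$ of length $N$ and error $\kappa$ is a sequence of pairs $(a_t,y_t)\in B_q^m\times B_p^m$, $t\le N$, with $\ip{a_t}{y_t}=1$ for all $t$ and $|\ip{a_s}{y_t}|\le\kappa$ for all $s<t$.
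\end{definition}

In this section we assume $d\ge12$, since Lemma \ref{lem:simple} covers smaller $d$. Let $m=4^n$ be the largest power of four with $3m\le d$, so that $m>d/12$. Put
\[
\lambda=m^{-1/p}\ \text{ if } p\ge2,\qquad \lambda=m^{-1/2}\ \text{ if } p\le2.
\]

\subsection{From triangular systems to hard instances}

A triangular system is not yet a hard instance, because one accurate guess in direction $a_s$ may remove $y_t$, however small $\kappa$ is. We add two blocks of coordinates. The first makes accurate guesses rare, and the second repairs the damage from those that do occur. Each block is a copy of the box in the next lemma.

\begin{lemma}\label{lem:box}
There is an invertible $m\times m$ matrix $\varphi$ with rows in $B_q^m$ such that $\varphi^{-1}([-\lambda,\lambda]^m)\subseteq B_p^m$.
\end{lemma}

\begin{proof}
For $p\ge2$ take the identity. For $p<2$ take $\varphi=m^{-1/q}H_m$. Then $\norm{x}_p\le m^{\gamma}\norm{x}_2=\norm{\varphi x}_2\le\sqrt m\,\norm{\varphi x}_\infty$ for all $x$.
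\end{proof}

For the repair we use the $\ell_1$ restricted isometry property of normalized adjacency matrices of lossless expanders.

\begin{theorem}[Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS}]\label{thm:rip}
There is an absolute constant $C$ with the following property. If $1\le k\le N$ and $m\ge Ck\ln(eN/k)$, then there are $f_1,\dots,f_N\in B_1^m$ such that $\norm{\sum_s\alpha_sf_s}_1\ge\frac12\norm{\alpha}_1$ for every $\alpha\in\R^N$ with at most $k$ nonzero entries.
\end{theorem}

\begin{lemma}[Reduction]\label{lem:reduction}
There is an absolute constant $c_1\in(0,\frac14]$ with the following property. Let $L\ge1$ be an integer. If $\R^m$ has a triangular system of length $Lm$ and error $\kappa\le c_1\lambda8^{-L}$, then $W_p(d)\ge Lm/36$. This holds even if the learner knows the contexts in advance.
\end{lemma}

\begin{proof}
Let $N=Lm$ and $k=\lfloor c_0m/L\rfloor$. Here $c_0\le1$ is an absolute constant such that $C(c_0/L)\ln(eL^2/c_0)\le1$ for all $L\ge1$. Since $k\ln(eN/k)$ increases with $k\le N$, Theorem \ref{thm:rip} supplies vectors $f_1,\dots,f_N$. (If $k=0$, take $f_s=0$.) Let $c_1=c_0/4$.

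\emph{The instance.} For $y\in B_p^m$ and $\xi,\zeta\in[-\lambda,\lambda]^m$, define
\[
x(y,\xi,\zeta)=\tfrac13\big(y,\ \varphi^{-1}\xi,\ \varphi^{-1}\zeta\big),\qquad
u_t=\tfrac13\big(a_t,\ \varphi^{\top}e_{i(t)},\ \varphi^{\top}f_t\big),
\]
where $i(t)\in\{1,\dots,m\}$ is congruent to $t$ modulo $m$ and unused coordinates are zero. By Lemma \ref{lem:box} and the triangle inequality, $x(y,\xi,\zeta)\in B_p^d$ and $u_t\in B_q^d$. Also
\begin{equation}\label{eq:value}
9\ip{u_t}{x(y,\xi,\zeta)}=\ip{a_t}{y}+\xi_{i(t)}+\ip{f_t}{\zeta}.
\end{equation}
The hidden vector is $v=x(0,\xi,0)$ with $\xi$ uniform in $[-\lambda,\lambda]^m$. Thus $9\theta_t=\xi_{i(t)}$.

\emph{Step 1: few guesses are accurate.} Call round $t$ \emph{accurate} if $9|g_t-\theta_t|\le3\kappa$. Fix $t$, the learner's random bits, and all coordinates of $\xi$ except $\xi_{i(t)}$. The transcript before round $t$ is then determined by the answers in the earlier rounds $s$ with $i(s)=i(t)$. There are at most $L-1$ such rounds, so $g_t$ takes at most $2^{L-1}$ values as $\xi_{i(t)}$ varies. Hence
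\[
\Pr[t\text{ is accurate}]\le2^{L-1}\frac{6\kappa}{2\lambda}\le\frac{c_0}{2\cdot4^{L}}\le\frac{c_0}{2L^2}.
\]
The expected number of accurate rounds is at most $c_0m/(2L)$. By Markov's inequality, with probability at least $1/2$ there are at most $k$ of them. Assume from now on that this happens.

\emph{Step 2: every round is wide.} Fix $t$ and let $J$ be the set of accurate rounds before $t$. Since $|J|\le k$, the map
\[
\sum_{s\in J}\alpha_sf_s\ \longmapsto\ -\sum_{s\in J}\alpha_s\ip{a_s}{y_t}
\]
is a well-defined linear functional of norm at most $2\kappa$ on a subspace of $\ell_1^m$. By the Hahn--Banach theorem there is a vector $\zeta$ with $\norm{\zeta}_\infty\le2\kappa\le\lambda$ and $\ip{f_s}{\zeta}=-\ip{a_s}{y_t}$ for all $s\in J$.

Let $x=x(y_t,\xi,\zeta)$. By \eqref{eq:value}, $9\ip{u_s}{x-v}=\ip{a_s}{y_t}+\ip{f_s}{\zeta}$. This is zero for $s\in J$, and at most $3\kappa$ in absolute value for the other $s<t$. So $x\in S_t$ by \eqref{eq:survive}. Finally, $9\ip{u_t}{x-v}\ge1-2\kappa\ge\frac12$, which gives $w_t\ge1/18$.

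It follows that $\E[\Wid]\ge N/36$ for random $\xi$, and therefore for some fixed $\xi$.
\end{proof}

\subsection{The case $p\ge2$}

Here $\lambda$ exceeds $1/\sqrt m$ by the factor $m^\gamma$, so a system with error $O(1/\sqrt m)$ suffices. We use the standard family of graphs of polynomials (see \cite{DeV}).

\begin{theorem}\label{thm:large}
For $2\le p\le\infty$, $W_p(d)=\Omega(d+d\gamma\log d)$.
\end{theorem}

\begin{proof}
Let $L=\lfloor\log_8(c_1m^\gamma/2)\rfloor$. If $L<1$, then $\gamma\log d=O(1)$ and Lemma \ref{lem:simple} applies. Otherwise $m\ge16$ and $L\le\sqrt m$.

Index the coordinates by $\F^2$, where $\F$ is the field with $2^n=\sqrt m$ elements. The graphs of polynomials of degree at most two are $m^{3/2}$ sets of size $\sqrt m$, and any two of them share at most two points. Choose $Lm$ of these graphs $\Gamma_t$ and put
\[
a_t=m^{-1/(2q)}\mathbf 1_{\Gamma_t},\qquad y_t=m^{-1/(2p)}\mathbf 1_{\Gamma_t}.
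\]
This is a triangular system with error $2/\sqrt m=2\lambda m^{-\gamma}\le c_1\lambda8^{-L}$. Lemmas \ref{lem:simple} and \ref{lem:reduction} give $W_p(d)\ge\max(2d,Lm/36)$, which proves the claim.
\end{proof}

\subsection{The case $p\le2$}

Now $\lambda=1/\sqrt m$, so we need an error much smaller than $1/\sqrt m$. Two orthonormal bases always contain a pair of vectors whose inner product is at least $1/\sqrt m$ in absolute value. However, a triangular system restricts $\ip{a_s}{y_t}$ only for $s<t$. If the supports grow with $t$, then the $\ell_p$ and $\ell_q$ normalizations shrink these entries at the expense of the entries with $s>t$. To keep the bases incoherent we twist them by quadratic forms, as in the Kerdock construction \cite{CCKS}.

\begin{lemma}\label{lem:bases}
Let $p\le2$, and let $L$ and $r$ be positive integers with $rL\le n$. Then $\R^m$ has a triangular system of length $Lm$ and error $2L\,2^{-\gamma r}/\sqrt m$.
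\end{lemma}

\begin{proof}
Again index the coordinates by $\F^2$, now viewed as a vector space over $\F_2$. For $j=1,\dots,L$ choose distinct elements $\tau_j\in\F$ and $\F_2$-subspaces $E_j\subseteq\F$ of dimension $rj$. Let
\[
V_j=\{(\omega_1,\omega_2)\in\F^2:\ \omega_2+\tau_j\omega_1\in E_j\},\qquad k_j=|V_j|=2^{n+rj}.
\]
For $i\ne j$, the map $\omega\mapsto(\omega_2+\tau_i\omega_1,\ \omega_2+\tau_j\omega_1)$ is a linear bijection. So every coset of $V_i$ meets every coset of $V_j$ in a coset of $V_{ij}=V_i\cap V_j$, and $|V_{ij}|=k_ik_j/m$.

Let $Q_1,\dots,Q_L:\F^2\to\F_2$ be independent uniformly random quadratic forms over $\F_2$. For $i<j$, the polarization of $Q=Q_i+Q_j$ is $\beta(\omega,\omega')=Q(\omega+\omega')+Q(\omega)+Q(\omega')$. Its restriction to $V_{ij}$ is a uniformly random alternating form. Let $R_{ij}$ be the radical of this restriction. For nonzero $\omega\in V_{ij}$, the functional $\beta(\omega,\cdot)$ is uniform among the functionals on $V_{ij}$ that vanish at $\omega$. Hence $\Pr[\omega\in R_{ij}]=2/|V_{ij}|$ and $\E|R_{ij}|\le3$. Summing over pairs, we can fix the forms so that $|R_{ij}|\le4L^2$ for all $i<j$.

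The $j$th basis consists of the vectors
\[
\psi(\omega)=\mathbf 1_{A}(\omega)\,(-1)^{Q_j(\omega)+\ell(\omega)}.
\]
Here $A$ runs over the cosets of $V_j$, and $\ell$ runs over one extension to $\F^2$ of each $\F_2$-linear functional on $V_j$. These $m$ vectors are orthogonal, and each has exactly $k_j$ nonzero entries. To each we associate the pair $(a,y)=(k_j^{-1/q}\psi,\ k_j^{-1/p}\psi)$. We list the $Lm$ pairs in order of increasing $j$.

It remains to compare a vector $\psi$ of basis $i$ with a vector $\psi'$ of basis $j>i$. Up to sign, $\ip{\psi}{\psi'}=\sum_{\omega\in V_{ij}}(-1)^{P(\omega)}$, where $P$ is $Q_i+Q_j$ plus a linear functional. Therefore
\[
\ip{\psi}{\psi'}^2=\sum_{\omega\in V_{ij}}(-1)^{P(\omega)}\sum_{\omega'\in V_{ij}}(-1)^{\beta(\omega,\omega')}\le|R_{ij}|\,|V_{ij}|\le\frac{4L^2k_ik_j}{m}.
\]
Since $\frac12-\frac1q=\gamma$ and $\frac12-\frac1p=-\gamma$, we conclude that
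\[
k_i^{-1/q}k_j^{-1/p}|\ip{\psi}{\psi'}|\le\frac{2L}{\sqrt m}\Big(\frac{k_i}{k_j}\Big)^{\gamma}\le\frac{2L\,2^{-\gamma r}}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:small}
For $1\le p\le2$, $W_p(d)=\Omega(d+d\sqrt{\gamma\log d})$.
\end{theorem}

\begin{proof}
Let $L=\lfloor c\sqrt{\gamma n}\rfloor$ for a small absolute constant $c$. If $L=0$, Lemma \ref{lem:simple} applies. Otherwise let $r=\lfloor n/L\rfloor$. If $c$ is small enough, then
\[
\gamma r\ge L/c^2-\tfrac12\ge4L+\log_2(1/c_1).
\]
As $2L\le2^L$, the system of Lemma \ref{lem:bases} has error at most $c_1\lambda8^{-L}$. Lemma \ref{lem:reduction} now gives $W_p(d)\ge Lm/36$.
\end{proof}

\section{Interlude: Valuations}\label{sec:val}

For a fixed direction, the support function is a valuation \cite{Sch}. That is, if $S^+$, $S^-$ and their union are nonempty compact convex sets, then
\[
h(S^+;u)+h(S^-;u)=h(S^+\cup S^-;u)+h(S^+\cap S^-;u).
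\]
In fact the two terms on the left equal the two terms on the right in some order. Iterating this gives an identity in distribution. It is of the same kind as Wendel's formula for random cones \cite{Wen} and McDiarmid's comparison of random orientations with percolation \cite{McD}.

\begin{lemma}[Random sides]\label{lem:sides}
Let $K$ be compact and convex, let $v\in K$ and $\eta\ge0$, and fix vectors $u_1,\dots,u_N$. For independent uniform signs $\sigma_1,\dots,\sigma_N$, define
\begin{align*}
P&=\{x\in K:\ \sigma_s\ip{u_s}{x-v}\le\eta\text{ for all }s\},\\
Q&=\{x\in K:\ |\ip{u_s}{x-v}|\le\eta\text{ for all }s\text{ with }\sigma_s=+1\}.
\end{align*}
For every fixed $u$, the random variables $h(P;u)$ and $h(Q;u)$ have the same distribution.
\end{lemma}

\begin{proof}
Let $S\ni v$ be compact and convex. Fix $s$ and put $S^\pm=\{x\in S:\pm\ip{u_s}{x-v}\le\eta\}$. Since $S^+\cup S^-=S$, the larger of the two numbers $h(S^\pm;u)$ is $h(S;u)$.

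We claim that the smaller is $h(S^+\cap S^-;u)$. Take maximizers $x^\pm\in S^\pm$. The segment between them is connected and is covered by the two closed sets, so it contains a point of $S^+\cap S^-$. The inner product of $u$ with that point is at least the smaller of the two maxima. The reverse inequality follows from inclusion.

Now pass from $P$ to $Q$ by replacing one constraint at a time. When replacing constraint $s$, condition on the other signs, and let $S$ be the part of $K$ that satisfies the other constraints in their current form. By the above, the replacement does not change the conditional distribution of the support function.
\end{proof}

The vectors $u_s$ and $u$ must not depend on the signs. This is where we will need the adversary to be oblivious.

\section{Matching upper bounds}\label{sec:upper}

We prove a bound for general bodies. Assume that $U\subseteq B$ and that $\wid(K;u)\le2$ for all $u\in U$. Let $D,\nu\ge1$ satisfy
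\[
\operatorname{diam}(K)\le D,\qquad \Vol(K+B)\le\nu^d\,\Vol(B).
\]

\subsection{The algorithm}

The learner works at scales $i=0,1,2,\dots$, with parameters
\[
\Lambda_i=2^i\max\big(20,\lceil\sqrt{\ln D}\,\rceil\big),\qquad
\rho_i=e^{-\Lambda_i},\qquad \delta_i=2\rho_i/\sqrt d,\qquad \eps_i=e^{-\Lambda_i/4}.
\]
For each scale it keeps a measure $\mu_i$, initially the uniform probability measure on $K+\rho_iB$. The \emph{prediction} $\hat\theta_{i,t}$ is a median of $\ip{u_t}{x}$ under the current $\mu_i$. It is defined in every round, whether or not it is used. This predictor is weighted majority \cite{LW} run on the inflated body of \cite{LPS}; compare the density updates of \cite{PPS}.

Each round is used either to improve a predictor or to place a cut on a random side of its prediction. The feedback from rounds of the second kind shrinks $S_t$, but it never influences later guesses. This keeps their signs independent of the predictions.

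\begin{algorithm}[h]
\caption{RandomSideSearch, round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE draw a scale $i\ge0$ with probability $2^{-i-1}$, a uniform mode in \{train, certify\}, and a uniform sign $\sigma_t$, all independently
\IF{the mode is train}
\STATE guess $g_t=\hat\theta_{i,t}+\sigma_t\delta_i$
\IF{$\sigma_t=+1$ and $g_t\le\theta_t$, or $\sigma_t=-1$ and $g_t>\theta_t$}
\STATE update $\mu_i$ by halving its density on $\{x:\sigma_t(\ip{u_t}{x}-\hat\theta_{i,t})\le0\}$
\ENDIF
\ELSE
\STATE guess $g_t=\hat\theta_{i,t}+2\sigma_t\delta_i$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of one scale}

Fix a scale $i$ and drop it from the subscripts. We first show that the predictor is rarely updated.

\begin{lemma}\label{lem:updates}
The measure $\mu$ is updated at most $5d(\ln\nu+\Lambda)$ times.
\end{lemma}

\begin{proof}
After $N$ updates the total mass is $(3/4)^N$. Fix the sequence of updates and let $X$ be uniform in $v+\rho B$. An update in round $t$ implies $\sigma_t(\theta_t-\hat\theta_t)\ge\delta$. It therefore halves the density at $X$ only if $\sigma_t\ip{u_t}{X-v}\le-\delta$. The variable $\ip{u_t}{X-v}$ is symmetric and has variance at most $\rho^2/d=\delta^2/4$, so this has probability at most $1/8$. By Jensen's inequality,
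\[
(3/4)^N\ge\frac{\Vol(\rho B)}{\Vol(K+\rho B)}\,2^{-N/8}\ge(\rho/\nu)^d\,2^{-N/8}.
\]
The claim follows because $\ln\frac43-\frac18\ln2>\frac15$.
\end{proof}

Next we bound the number of wide rounds when the constraints are two-sided. This is the determinant argument used for the eluder dimension \cite{RV}. In our regime each step multiplies the determinant by $e^\Lambda$, which is the source of the square root in the final bound.

\begin{lemma}\label{lem:det}
Let $u_1,\dots,u_N\in B$ and $z_1,\dots,z_N\in DB$. Suppose that $|\ip{u_t}{z_t}|\ge\eps$ for all $t$, and that $|\ip{u_s}{z_t}|\le3\delta$ for all $s<t$. Then $N<3\Lambda d$.
\end{lemma}

\begin{proof}
Otherwise we may truncate the sequence to $N=3\Lambda d$. Let $\alpha=9N\delta^2=108\Lambda e^{-2\Lambda}$ and
\[
M_t=\frac{\alpha}{D^2}I+\sum_{s<t}u_su_s^\top.
\]
Then $z_t^\top M_tz_t\le2\alpha$. By Cauchy--Schwarz and $\Lambda\ge20$,
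\[
\frac{\det M_{t+1}}{\det M_t}=1+u_t^\top M_t^{-1}u_t\ge\frac{\eps^2}{2\alpha}=\frac{e^{3\Lambda/2}}{216\Lambda}\ge e^{\Lambda}.
\]
So $\det M_{N+1}/\det M_1\ge e^{3\Lambda^2d}$. On the other hand, the AM--GM inequality for the eigenvalues and $\ln D\le\Lambda^2$ give
\[
\frac{\det M_{N+1}}{\det M_1}\le\Big(1+\frac{ND^2}{d\alpha}\Big)^d=\Big(1+\frac{D^2e^{2\Lambda}}{36}\Big)^d\le e^{(2\Lambda^2+2\Lambda)d}.
\]
This is a contradiction.
\end{proof}

Lemma \ref{lem:sides} transfers this bound to the one-sided constraints that the learner actually obtains.

\begin{lemma}\label{lem:scale}
Against an oblivious adversary, the expected number of rounds with $w_t\ge2\eps$ is at most $2^{i+7}d(\ln\nu+\Lambda)$.
\end{lemma}

\begin{proof}
Call round $t$ a \emph{miss} if $|\theta_t-\hat\theta_t|>\delta$. Let $G$ be the set of rounds that draw scale $i$ and mode certify and are not misses. For $s\in G$ we have $\delta\le\sigma_s(g_s-\theta_s)\le3\delta$. Hence $S_t$ is contained in
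\[
P_t=\{x\in K:\ \sigma_s\ip{u_s}{x-v}\le3\delta\text{ for all }s\in G,\ s<t\}.
\]
Let $G^+=\{s\in G:\sigma_s=+1\}$ and
\[
Q_t=\{x\in K:\ |\ip{u_s}{x-v}|\le3\delta\text{ for all }s\in G^+,\ s<t\}.
\]
Call round $t$ \emph{long} if $|\ip{u_t}{x_t-v}|\ge\eps$ for some $x_t\in Q_t$.

\emph{Step 1: from wide rounds to long rounds.} Condition on all scales, all modes, and the signs of the training rounds. Since $v$ and the contexts are fixed, this determines every prediction and the set $G$. The signs in $G$ remain independent and uniform. If $w_t\ge2\eps$, then $h(P_t-v;u_t)\ge\eps$ or $h(P_t-v;-u_t)\ge\eps$. We apply Lemma \ref{lem:sides} to each of these two events and remove the conditioning. This gives
\[
\Pr[w_t\ge2\eps]\le2\Pr[t\text{ is long}].
\]

\emph{Step 2: counting long rounds.} Whether round $t$ is a miss, and whether it is long, depend only on the random choices made before round $t$. Given those choices, a miss leads to an update of $\mu$ with probability at least $2^{-i-3}$. By Lemma \ref{lem:updates}, the expected number of misses is at most $2^{i+3}\cdot5d(\ln\nu+\Lambda)$.

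Similarly, a long round that is not a miss joins $G^+$ with conditional probability $2^{-i-3}$. The long rounds in $G^+$, together with the vectors $z_t=x_t-v$, satisfy the hypotheses of Lemma \ref{lem:det}. So there are always fewer than $3\Lambda d$ of them, and the expected number of long rounds that are not misses is at most $2^{i+3}\cdot3\Lambda d$.

In total, the expected number of long rounds is at most $2^{i+6}d(\ln\nu+\Lambda)$.
\end{proof}

\subsection{Summing over scales}

\begin{theorem}\label{thm:upper}
Suppose that $U\subseteq B$ and $\wid(K;u)\le2$ for all $u\in U$. Suppose also that $\operatorname{diam}(K)\le D$ and $\Vol(K+B)\le\nu^d\Vol(B)$, where $D,\nu\ge1$. Against an oblivious adversary and for every horizon, RandomSideSearch (Algorithm \ref{alg}) has
\[
\E[\Wid]=O\big(d\,(1+\ln\nu+\sqrt{\ln D})\big).
\]
\end{theorem}

\begin{proof}
Put $\eps_{-1}=1$. Since $w_t\le2$ and $\eps_i\to0$, we have $w_t\le\sum_{i\ge0}2\eps_{i-1}\mathbf 1\{w_t\ge2\eps_i\}$. By Lemma \ref{lem:scale},
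\[
\E[\Wid]\le2^8d\,(\ln\nu+\Lambda_0)\sum_{i\ge0}4^i\eps_{i-1}.
\]
The last sum is bounded by an absolute constant, because $\eps_i\le\exp(-5\cdot2^i)$ for $i\ge0$.
\end{proof}

\begin{corollary}\label{cor:upper}
We have $W_p(d)=O(d+d\gamma\log d)$ for $p\ge2$, and $W_p(d)=O(d+d\sqrt{\gamma\log d})$ for $p\le2$. Also $W_{\rm cube}(d)=O(d^{3/2})$.
\end{corollary}

\begin{proof}
For $p\ge2$ we have $B_q^d\subseteq B$ and $B_p^d\subseteq d^\gamma B$. So we may take $D=\nu=2d^\gamma$.

For $p\le2$, rescale to $K=d^\gamma B_p^d$ and $U=d^{-\gamma}B_q^d\subseteq B$, which leaves all widths unchanged. We may take $D=2d^\gamma$. Both $K$ and $B$ lie in $\sqrt d\,B_1^d$, so
\[
\Vol(K+B)\le(4\sqrt d)^d/d!\le(4e/\sqrt d)^d.
\]
Since $B$ contains a cube of side $2/\sqrt d$, we may take $\nu=2e$.

For the cube, apply Theorem \ref{thm:upper} to $K=[0,1/\sqrt d]^d$ with $D=1$ and $\nu=2$, and multiply the result by $\sqrt d$.
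\end{proof}

\section{Adaptive adversaries}\label{sec:adaptive}

We finish by letting the adversary choose each context after seeing the earlier guesses. Our lower bounds continue to hold. For fixed $p>2$ the optimal total width is still $\Theta(d\log d)$, by the deterministic algorithm of \cite{LPS}. For $p=1$ the answer changes.

\begin{theorem}\label{thm:adaptive}
Let $K=B_1^d$, $U=B_\infty^d$ and $d\ge4$. Against every learner, an adaptive adversary can ensure that $\Wid=\Omega(d\log d/\log\log d)$. If the learner is deterministic, the contexts can be fixed in advance.
\end{theorem}

\begin{proof}
Take $v=0$. Let $b$ be the power of two with $\log_2d\le b<2\log_2d$, and let $L=\lfloor\log_bd\rfloor\le b$. We use $d'=b^L\lfloor d/b^L\rfloor\ge d/2$ of the coordinates and play $L$ phases.

After phase $j$ the following invariant will hold. The coordinates are partitioned into blocks of size $b^j$. Each block supports $(b-1)^j$ pairs $(a,y)$, where $\norm{a}_\infty\le1$ and $y$ lies in the current knowledge set. The pairs are biorthogonal: $\ip{a}{y}$ is $1$ within a pair and $0$ across different pairs. For $j=0$ we take the pairs $(e_i,e_i)$.

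In phase $j+1$, merge the blocks $b$ at a time. Within each merged block, divide the pairs into $(b-1)^j$ groups, each containing one pair from each of the $b$ old blocks. For a group $(a_1,y_1),\dots,(a_b,y_b)$ and a nonconstant row $\chi$ of $H_b$, define
\[
u_\chi=\sum_{k=1}^b\chi(k)\,a_k,\qquad y_\chi^\pm=\sum_{k=1}^b\frac{1\pm\chi(k)}{b}\,y_k.
\]
The $a_k$ have disjoint supports, so $\norm{u_\chi}_\infty\le1$. The points $y_\chi^\pm$ are convex combinations of the $y_k$, so they lie in the knowledge set when the phase begins. The adversary presents all the contexts $u_\chi$ of all the groups.

We have $\ip{u_\chi}{y_\chi^\pm}=\pm1$. Every other context of the phase vanishes on $y_\chi^\pm$, as it does on $v$, and so cannot remove these two points. The round with context $u_\chi$ therefore has width $2$. The halfspace kept in that round contains $0$, so it contains $y_\chi^\sigma$ for some sign $\sigma$. The pairs $(\sigma u_\chi,y_\chi^\sigma)$ restore the invariant.

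Phase $j$ has $d'(1-1/b)^j\ge d/8$ rounds, since $j\le b$. Hence $\Wid\ge Ld/4$. A deterministic learner can be simulated before the game starts, which proves the last claim.
\end{proof}

For $p=1$ this is within a factor $O(\log\log d)$ of the upper bound that follows from \cite{LPS}. For $1<p\le2$, and for the cube with unit contexts, we have not determined the optimal total width against adaptive adversaries. In particular, for the Euclidean ball we know only that it lies between $\Omega(d)$ and $O(d\log d)$.

\end{document}
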